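# A Short Proof of Stability for Dynamic Weighting on a Finite State Space

Claude

*Autonomous unpublished manuscript*

This article gives an elementary proof of the stability theorem of Liu, Liang, and Wong for the Q-type dynamic weighting scheme. The setting is theirs: a positive target on a finite state space, threshold 1, and an irreducible, aperiodic, nonreversible proposal with symmetric support. The theorem says that the weighted chain is positive recurrent and has a unique equilibrium distribution. We bound the expected time spent at small weights before a fixed state is reached, and show by induction that this is at least half of the expected total time. No drift calculation or large deviation bound is needed. The factor applied to the weight on rejection may be constant, or iid with finite logarithmic mean, and this moment condition is also shown to be necessary.

KEY WORDS: Dynamic weighting; Kolmogorov's criterion; Markov chain Monte Carlo; Occupation time; Positive recurrence.

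## 1. INTRODUCTION

A Markov chain Monte Carlo sampler can take a very long time to cross a region of low probability. The dynamic weighting method of Wong and Liang (1997) addresses this by attaching a weight to the state. Rejections raise the weight, and a large weight makes difficult moves acceptable. The first theoretical question about such a scheme is whether the weight settles down to an equilibrium.

Liu, Liang, and Wong (2001, thm. 2), henceforth LLW, answered this question for the Q-type move with a nonreversible proposal on a finite space. They use Jensen's inequality to show that large log-weights have negative mean drift. They then bound excursion lengths by Lezaud's (1998) Chernoff inequality for Markov chains, balance that bound against the number of rejections, and finish by regeneration. We know of no later proof of this theorem. General drift criteria (Hajek 1982; Meyn and Tweedie 1993) suggest another route, but they require a corrected test function or a multistep estimate, because the drift of the log-weight need not be negative at every state.

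The proof given here does not estimate the drift. It controls large weights through the identity

$$\sum_x \pi(x)T(x,y)r(x,y)=\pi(y), \tag{1}$$

where $\pi$ is the target, $T$ is the proposal, and $r$ is the Metropolis ratio. This identity says that a tail bound proportional to $\pi(y)/c$ at level $c$ survives one step of the chain. Nonreversibility is needed only to supply one closed path along which the weight shrinks. That path leads every starting point to the same state, which also gives uniqueness and aperiodicity explicitly.

The ingredients have precedents. Identity (1) underlies the invariance principle of Wong and Liang (1997) and LLW (sec. 3). Propagating a tail bound by induction is Kingman's (1970) method for waiting times in queues, which Liu, Nain, and Towsley (1997) extended to Markov-modulated increments. The closed path comes from Kolmogorov's reversibility criterion, whose usual proof (Kelly 1979, sec. 1.5) we include. Our contribution is to apply the induction to the occupation times of the stopped chain, where it gives positive recurrence at once.

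Section 2 fixes the notation, Section 3 proves two lemmas, and Section 4 deduces the theorem. For a constant or bounded rejection factor, which is the case covered by the argument of LLW, the proof is complete in Section 4.1. Section 4.2 treats unbounded factors. Section 5 gives two supplements that the proof does not need, and Section 6 closes with a brief discussion.

## 2. THE Q-TYPE SCHEME

### 2.1 Definitions

Let $\pi$ be a probability distribution and $T$ a transition matrix on $\mathcal X$. Call $(x,y)$ an *edge* if $T(x,y)>0$, and on edges put

$$r(x,y)=\frac{\pi(y)T(y,x)}{\pi(x)T(x,y)}.$$

With threshold $\theta=1$, the chain $Z_t=(X_t,W_t)$ on $\mathcal X\times[1,\infty)$ moves from $(x,w)$ as follows.

*Q-Type Move*

- Propose $y$ from $T(x,\cdot)$.
- With probability $\min\{1,wr(x,y)\}$, accept and move to $(y,\max\{1,wr(x,y)\})$.
- Otherwise, reject and move to $(x,aw)$.

The factor $a>1$ is either a constant or a random variable drawn afresh at each step from a fixed law, independently of everything else. Passing from $W_t$ to $\log W_t$, as LLW do, only relabels the states.

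### 2.2 Notations and Assumptions

We work throughout under the hypotheses of the theorem of LLW:

a. $\mathcal X$ is finite and $\pi>0$.

b. $T(x,y)>0$ if and only if $T(y,x)>0$.

c. $T$ is irreducible and aperiodic, with invariant distribution $g$.

d. $T$ is nonreversible; that is, $g(x)T(x,y)\ne g(y)T(y,x)$ for some $x,y$.

Sums involving $r$ run over edges. Identity (1) holds because its left side is $\pi(y)\sum_xT(y,x)$. Let $R$ be the largest value of $r$. Because $r(x,y)r(y,x)=1$, we have $1/R\le r\le R$. In particular, a rejection can occur only at a weight below $R$.

The only ergodic result that we quote is the standard regeneration theorem (Meyn and Tweedie 1993, sec. 10.2 and thm. 13.3.3), a version of which also ends the proof of LLW.

*Regeneration Theorem.* Suppose that a Markov chain reaches a state $z^*$ almost surely from every starting point, and that the return time to $z^*$ has finite mean. Then the chain is positive Harris recurrent and has a unique stationary distribution $\mu$. If for some $n\ge1$ it can go from $z^*$ to $z^*$ both in $n$ steps and in $n+1$ steps, then its law converges to $\mu$ in total variation from every starting point.

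## 3. OCCUPATION TIMES OF SMALL AND LARGE WEIGHTS

### 3.1 Small Weights

*Lemma 1.* There is a state $z^*=(x^*,1)$ with the following property. For each $c\ge1$ there are $n\ge1$ and $\epsilon>0$ such that

$$P_{(x,w)}(Z_j=z^*)\ge\epsilon\qquad\text{for all } x\in\mathcal X,\ 1\le w\le c,\ j\in\{n,n+1\}.$$

*Proof.* The product of $r$ around a closed path is the $T$-probability of the reversed path divided by that of the path. Suppose that all of these products equal 1. Summing over the closed paths of length $j+1$ that begin with the edge $(x,y)$ gives

$$T(x,y)T^j(y,x)=T^j(x,y)T(y,x),$$

and letting $j\to\infty$ contradicts assumption d. So, after a reversal if necessary, some closed path has product $\rho<1$. Let $v$ be its starting point.

Say that the chain *follows* a path if it proposes and accepts its edges in turn. Each such step has probability at least $p=R^{-1}\min_{\text{edges}}T$, and it applies the map $w\mapsto\max\{1,wr\}$. One lap of the closed path therefore applies $w\mapsto\max\{b,\rho w\}$ for a constant $b\ge1$, and $k\ge1$ laps apply $w\mapsto\max\{b,\rho^kw\}$.

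Choose $m$ so that $T^m$ and $T^{m+1}$ have positive entries, and $k\ge1$ so that $\rho^kR^{m+1}c\le1$. From $(x,w)$, follow a path of length $m$ or $m+1$ to $v$, arriving with weight at most $R^{m+1}c$. Then follow $k$ laps, arriving exactly at $(v,b)$. A further lap would end with weight $b$ rather than $\rho b$, so one of its steps has $wr<1$. Follow it through the first such step. This ends at a state $z^*$ of weight 1 that depends only on the closed path. The two routes have lengths $n$ and $n+1$, with $n$ independent of $(x,w)$, and we take $\epsilon=p^{n+1}$. ∎

Let $\tau=\min\{t\ge1:Z_t=z^*\}$. By Lemma 1 and the Markov property,

$$\epsilon P(t<\tau,\ W_t\le c)\le P(t<\tau\le t+n).$$

As $t$ varies, at most $n$ of the events on the right can occur. Hence, from any starting point,

$$\sum_{t\ge0}P(t<\tau,\ W_t\le c)\le n/\epsilon. \tag{2}$$

### 3.2 Large Weights

*Lemma 2.* Suppose that $a\le A$ for a constant $A$, and that the chain starts with weight $w_0$. Put $M=\max\{w_0,AR\}$ and $K=M/\min_x\pi(x)$. Let $\zeta$ be a stopping time, possibly infinite, and put $m_N=E\min\{\zeta,N\}$. Then for all $N\ge0$, $y\in\mathcal X$, and $c>0$,

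$$G_N(y,c):=\sum_{t=0}^{N-1}P(t<\zeta,\ X_t=y,\ W_t>c)\le\frac{K\pi(y)}{c}\,m_N. \tag{3}$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. For $c\le M$ the bound always holds, because $G_N\le m_N$ and $K\pi(y)/c\ge1$.

Let $c>M$. A weight above $c$ cannot be the initial weight, the value 1, or the result of a rejection. Thus the event $\{t+1<\zeta,\ X_{t+1}=y,\ W_{t+1}>c\}$ requires that $t<\zeta$, that $y$ is proposed, and that $W_t>c/r(X_t,y)$. Summing over $t$, and using the induction hypothesis and (1), we get

$$
\begin{aligned}
G_{N+1}(y,c)&\le\sum_xT(x,y)\,G_N\!\left(x,\frac{c}{r(x,y)}\right)\\
&\le\frac{Km_N}{c}\sum_x\pi(x)T(x,y)r(x,y)=\frac{K\pi(y)}{c}\,m_N.
\end{aligned}
$$

Because $m_N\le m_{N+1}$, the induction is complete. ∎

## 4. POSITIVE RECURRENCE OF THE WEIGHT PROCESS

*Theorem 1.* Suppose that assumptions a–d hold and that $E\log a<\infty$, as is the case when $a$ is constant. Then $E_z\tau<\infty$ for every starting point $z$. The Q-type chain with $\theta=1$ is positive Harris recurrent, has a unique equilibrium distribution $\mu$, and converges to $\mu$ in total variation from every starting point.

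*Proof.* Lemma 1 with $c=1$ provides returns to $z^*$ in $n$ and in $n+1$ steps. By the regeneration theorem, it therefore suffices to show that $E_z\tau<\infty$.

### 4.1 Case A: $a$ is Constant or Bounded

Take $\zeta=\tau$ and $c=2K$, and split the times before $\min\{\tau,N\}$ according to whether $W_t\le c$. Adding (2) to the sum of (3) over $y$ gives

$$m_N\le n/\epsilon+m_N/2.$$

Because $m_N\le N$ is finite, we have $m_N\le2n/\epsilon$. Letting $N\to\infty$ yields $E_z\tau\le2n/\epsilon$.

### 4.2 Case B: $a$ is Unbounded

Let $\sigma=\min\{t\ge0:W_t\le R\}$, so that $\sigma\le\tau$. Before time $\sigma$, every proposal is accepted and the weight is simply multiplied by $r$. The law of $\sigma$ therefore does not depend on $a$, and Case A with $a=2$ shows that

$$D=\max_xE_{(x,2R)}\sigma<\infty.$$

In other words, the product of the ratios along a $T$-chain falls to $1/2$ or below in mean time at most $D$, from any starting point. Repeated halving and the strong Markov property give

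$$E_{(x,w)}\sigma\le D(1+\log_2w).$$

One step from a weight at most $R$ leads to a weight at most $aR^2$. Given the past up to a visit to $\{w\le R\}$, the mean time until the next visit is thus at most

$$C=1+D\{1+E\log_2(aR^2)\}<\infty.$$

By (2) with $c=R$, the expected number of such visits before $\tau$ is at most $n/\epsilon$. Hence $E_z\tau\le E_z\sigma+Cn/\epsilon<\infty$. ∎

*Remark 1.* An initial weight $w_0\in(0,1)$ may also be allowed. Until the first acceptance, each proposal is accepted with probability at least $w_0/R$. The weight therefore enters $[1,\infty)$ almost surely and stays there. Positive Harris recurrence, uniqueness, and convergence are unaffected.

## 5. MOMENTS AND TAIL BEHAVIOR IN EQUILIBRIUM

In any stationary version of the chain, the probability $q$ of a rejection at a given step is positive. Indeed, the last step of the route in Lemma 1 has $wr<1$, so it can be rejected. We first use this to show that the moment condition in Theorem 1, which LLW leave unstated for random $a$, cannot be dropped.

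*Proposition 1.* Under assumptions a–d, if the chain has a stationary distribution, then $E\log a<\infty$.

*Proof.* Run the chain in stationarity. For $0\le j\le N$, let $B_j$ be the event that the move from time $N-j$ is rejected and that its factor $a$ exceeds $R^j$. Then $P(B_j)=qP(a>R^j)$. A step divides the weight by at most $R$, so on $B_j$ we have $W_t>R$ for $N-j<t\le N$. The moves from those times are all accepted, and so the $B_j$ are disjoint. Letting $N\to\infty$ gives $\sum_jP(a>R^j)\le1/q$. Because $\rho<1$ forces $R>1$, this implies $E\log a<\infty$. ∎

LLW (sec. 6) argue from Markov renewal theory that the equilibrium log-weight has an exponential tail of rate 1, so that the weight has infinite mean. The upper tail bound and the infinite mean can both be obtained directly.

*Proposition 2.* Under the hypotheses of Theorem 1, $E_\mu W=\infty$. If moreover $a\le A$, then for all $y\in\mathcal X$ and $c>0$,

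$$\mu(X=y,\ W>c)\le\frac{AR}{\min_x\pi(x)}\cdot\frac{\pi(y)}{c}.$$

*Proof.* For the tail bound, take $\zeta=\infty$ and $w_0=1$ in (3), divide by $N$, and let $N\to\infty$.

For the mean, we use the one-step calculation of LLW (sec. 3). Suppose that $f(y)=E_\mu[W;X=y]/\pi(y)$ is finite for all $y$. Because $\min\{1,wr\}\max\{1,wr\}=wr$, stationarity gives

$$\pi(y)f(y)=\sum_x\pi(x)f(x)T(x,y)r(x,y)+e(y),$$

where $e(y)\ge0$ is the contribution of rejected moves. Equivalently, $f(y)=\sum_xT(y,x)f(x)+e(y)/\pi(y)$. Averaging over $y$ with respect to $g$ forces $e\equiv0$, which contradicts $q>0$. ∎

## 6. DISCUSSION

For bounded $a$, the two lemmas separate the roles of the hypotheses. The form of the Metropolis ratio alone keeps the weights from escaping, since Lemma 2 does not use nonreversibility. Nonreversibility makes the chain forget its initial weight, and one closed path is enough for that.

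The proof is not designed to give sharp rates. The bound $2n/\epsilon$ is explicit but crude, and we have not reproduced the tail estimate for return times that LLW obtain as an intermediate step. Like their theorem, Theorem 1 concerns the Q-type move on a finite space, and it makes no claim about R-type moves or continuous state spaces.
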